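# Typical doubly stochastic weights on the two-dimensional torus have LQ cost of order $\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents on a two-dimensional discrete torus who communicate within a fixed radius, with link weights in a fixed positive interval that leaves every agent a positive self-weight. Every symmetric or normal consensus matrix of this kind has linear quadratic (LQ) cost of order $\log n$, the order of the average effective resistance. We prove that this behavior is exceptional. A matrix drawn uniformly from all doubly stochastic matrices of this kind has LQ cost of order $\sqrt{\log n}$ with probability tending to one. In dimension one and in dimensions at least three, the usual orders $n$ and $1$ persist. The two-dimensional result extends to random local doubly stochastic matrices whose circulation is invariant in law under translations and quarter turns, satisfies a Poincaré inequality, and is nondegenerate at long wavelengths.

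**Key words.** Linear consensus, LQ cost, effective resistance, random doubly stochastic matrix, nonreversible Markov chain

## 1. Introduction

In the linear consensus algorithm $x(t+1)=Px(t)$, each of $n$ agents repeatedly takes a weighted average of nearby values. Doubly stochastic matrices $P$ are those that preserve the mean of the values. A standard performance measure is the LQ cost $J(P)$, the squared disagreement per agent summed over time. It also equals the steady-state disagreement when independent unit-variance noise is added at every step [12, 15].

The dependence of $J(P)$ on the network has been studied in three main ways.

- **Eigenvalues.** For translation-invariant local weights on a $d$-dimensional torus, the cost has order $n$, $\log n$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively [2, 7].
- **Effective resistance and hitting times.** For reversible matrices with nearly uniform invariant measure, the cost is comparable to an average effective resistance. This gives the same orders on geometric graphs [10, 12].
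- **Reversiblization.** Yonaiyama and Sato [16] extended the resistance upper bound to nonreversible matrices. Their matching lower bound requires $P$ to commute with its time reversal.

Commutation is an algebraic condition that random weights should not be expected to meet. Yonaiyama and Sato therefore sampled random directed weights on geometric graphs, keeping the samples whose invariant measure is within constant factors of uniform. In dimension two, with $n\le300$, the cost appeared logarithmic, and they suggested that some lower bound might hold with high probability [16, Section 4.3].

We settle this question on the torus when the invariant measure is exactly uniform. Draw the link weights independently and uniformly from a fixed interval $[p_{\min},p_{\max}]$, with $p_{\min}>0$ and $p_{\max}$ below the reciprocal of the degree, and condition $P$ to be doubly stochastic. Theorem 4.1 shows that, with probability tending to one,

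$$
J(P)\asymp\begin{cases} n & d=1,\\ \sqrt{\log n} & d=2,\\ 1 & d\ge 3.\end{cases}
$$

Thus a divergent lower bound does hold in dimension two, but it is the *square root* of the average resistance. Symmetrizing a typical matrix makes its cost worse by a factor of order $\sqrt{\log n}$.

The reason is that $P-P^{\mathsf T}$ is a random circulation with eddies of all sizes. These raise the effective conductance at distance $2^m$ to order $\sqrt m$, and $\sum_{m\le\log n}m^{-1/2}\asymp\sqrt{\log n}$.

This mechanism is known for a Brownian particle in the curl of the Gaussian free field. After the bounds of [14, 4], Chatzigeorgiou, Morfe, Otto and Wang [5] proved that its mean square displacement has order $t\sqrt{\log t}$. Armstrong, Bou-Rabee and Kuusi [1] obtained the exact constant and a quenched invariance principle for stream functions that are sums of independent finite-range layers. See also [17] for lattices with independently oriented lines. Those results do not apply here, because conditioning makes the weights dependent and non-Gaussian and provides no decomposition into independent scales. Moreover, $J(P)$ concerns the collisions of two walkers in a common environment.

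Our proof has three parts.

1. We bound $J(P)$ from above and below by test vectors, one for each Fourier mode. These bounds are in the spirit of the variational principles of [6, 8]. The upper bound applies that idea to the Lyapunov equation.
2. We build the test vectors scale by scale. The recursions for the conductance and the corrector are modeled on [5]. In place of independence between scales, we leave gaps between frequency bands and use a Poincaré inequality to decouple the bands.
3. We prove that uniformly distributed weights fluctuate at every long wavelength despite the hard constraints on them. Freezing clusters of nearly saturated links is an idea taken from Miłoś and Peled [13], who follow Richthammer. Their theorem needs a smoother potential than ours, so we give a direct proof.

**Table 1.** The LQ cost in dimension two.

| Work | Target class | Main tool | Order of $J(P)$ |
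|---|---|---|---|
| [2, 7] | Translation invariant | Eigenvalues | $\log n$ |
| [12] | Reversible | Effective resistance | $\log n$ |
| [16] | Nonreversible | Reversiblization | At most $\log n$, sharp under commutation |
| This paper | Random doubly stochastic, on the torus | Multiscale test vectors | $\sqrt{\log n}$ with high probability |

The results are asymptotic, and the constants produced by the proof are far too large to describe small networks. Irregular geometric graphs and nonuniform invariant measures are not covered.

Section 2 introduces the model and its stream function. Section 3 proves the two-dimensional estimate under general assumptions, and Section 4 applies it to uniformly distributed weights. Section 5 lists the questions that remain.

### Notations

The agents are the points of $\mathbb Z_N^d$, and $n=N^d$. The letters $C,c$ denote positive constants that depend only on the fixed parameters of the model. We write $a\asymp b$ for $cb\le a\le Cb$, and we assume throughout that $N$ is large. The coordinate vectors are $e_i$, the Euclidean or Frobenius norm in a fixed dimension is $|\cdot|$, and $a\times b=a_1b_2-a_2b_1$.

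For vectors indexed by $\mathbb Z_N^d$, put $\langle f,g\rangle=\frac1n\sum_x\overline{f(x)}g(x)$ and $\|f\|^2=\langle f,f\rangle$. With $\mathcal L$ the nearest-neighbor graph Laplacian, let

$$
\|\nabla f\|^2=\langle f,\mathcal Lf\rangle=\frac1n\sum_{x,i}|f(x+e_i)-f(x)|^2,\qquad \|g\|_{-1}=\sup_f\frac{|\langle g,f\rangle|}{\|\nabla f\|},
$$

where $g$ has mean zero. The Fourier modes $\varphi_k(x)=e^{\mathrm ik\cdot x}$, for $k\in\frac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d$, form an orthonormal basis. They are eigenvectors of $\mathcal L$ with eigenvalues between $c|k|^2$ and $|k|^2$.

## 2. Preliminaries

### 2.1. Local consensus matrices and the LQ cost

Fix $r\ge1$ and $0<p<1$, and let $\mathcal N=\{s\in\mathbb Z^d:0<|s|\le r\}$.

**Definition 2.1.** A doubly stochastic matrix $P$ is *local* if $P_{xy}=0$ unless $y-x\in\mathcal N\cup\{0\}$, and if $P_{xx}\ge p$ and $P_{x,x+e_i}+P_{x+e_i,x}\ge2p$ for all $x$ and $i$.

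One-way links are allowed. Put $L=I-P$ and $Q=I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. The LQ cost and the Green matrix are

$$
J(P)=\frac1n\sum_{t\ge0}\|P^tQ\|_{\mathrm F}^2,\qquad G(P)=\sum_{t\ge0}P^tQ .
$$

The trace of $G(P)$ is the Kemeny constant, the mean hitting time of a uniformly chosen target. Every local matrix satisfies

$$
\operatorname{Re}\langle f,Lf\rangle=\frac1{2n}\sum_{x,y}P_{xy}|f(x)-f(y)|^2\ge p\|\nabla f\|^2. \tag{2.1}
$$

When $d=2$, at most $Cn\beta^2$ frequencies satisfy $0<|k|\le\beta$. Hence each octave $\beta/2<|k|\le\beta$ contributes at most $C$ to $\frac1n\sum|k|^{-2}$. It contributes at least $c$ when $C/N\le\beta\le1$. We use these facts without further comment.

### 2.2. The stream function of a consensus matrix

Let $E_{xy}$ be the matrix with entry $\frac12$ at $(x,y)$, entry $-\frac12$ at $(y,x)$, and zeros elsewhere. For $b\in\mathbb R^d$ put $A_0(b)=\sum_{x,i}b_iE_{x,x+e_i}$. Then $\|A_0(b)f\|_{-1}\le|b|\,\|f\|$.

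Now let $d=2$, and label each unit square by its lower left corner $x$. Let $E_x^\square$ be the sum of $E_{yy'}$ over its four sides, oriented counterclockwise. For a real function $\psi$ on the squares, put $A(\psi)=\sum_x\psi(x)E_x^\square$.

Let $\partial_if(x)$ be the average of the increments of $f$ along the two sides of the square $x$ that are parallel to $e_i$. Expanding both sides gives

$$
\langle g,A(\psi)f\rangle=\frac1n\sum_x\psi(x)\,\partial\bar g(x)\times\partial f(x). \tag{2.2}
$$

Also $\|\partial f\|\le\|\nabla f\|$, and $A(\psi)=0$ for constant $\psi$. We regard the pairs $\omega=(\psi,b)$ with $\sum_x\psi(x)=0$ as a Euclidean space with norm

$$
|\omega|^2=n\big(\|\nabla\psi\|^2+|b|^2\big).
$$

**Lemma 2.2.** *Let $d=2$. There is a linear map $P-P^{\mathsf T}\mapsto\omega=(\psi,b)$ that commutes with translations and quarter turns and has norm at most $C$ with respect to $\|\cdot\|_{\mathrm F}$. For every local $P$, the values of $\psi$ on adjacent squares differ by at most $C$, and*

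$$
L=A(\psi)+A_0(b)+L_0,\qquad |\langle g,L_0f\rangle|\le C\|\nabla g\|\,\|\nabla f\|. \tag{2.3}
$$

*For $d=1$, (2.3) holds for some $b\in\mathbb R$ without the term $A(\psi)$.*

*Proof.* The symmetric part of $L$ obeys the bound required of $L_0$, because its entries and range are bounded. The antisymmetric part is $-\sum_{x}\sum_{s\in\mathcal N}P_{x,x+s}E_{x,x+s}$, and it annihilates $\mathbf 1$.

Replace each $E_{x,x+s}$ by the sum of $E_{yy'}$ along an L-shaped lattice path from $x$ to $x+s$, averaged over the two such paths. Call the result $\tilde A$. Each replacement changes the matrix by an antisymmetric matrix that annihilates $\mathbf 1$ and is supported in a box of side at most $r$. The form of this difference is at most $C$ times the product of the oscillations of $f$ and $g$ in the box. By Cauchy–Schwarz, the total change can be included in $L_0$.

The matrix $\tilde A$ is a bounded linear function of $P-P^{\mathsf T}$. It is a nearest-neighbor circulation, that is, an antisymmetric nearest-neighbor matrix with $\tilde A\mathbf 1=0$. For $d=1$ it therefore equals some $A_0(b)$.

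For $d=2$, the coefficients of $E_{x,x+e_1}$ and $E_{x,x+e_2}$ in $A(\psi)+A_0(b)$ are

$$
b_1+\psi(x)-\psi(x-e_2),\qquad b_2+\psi(x-e_1)-\psi(x).
$$

Their squares sum to $|\omega|^2$. The pairs $\omega$ and the nearest-neighbor circulations both form spaces of dimension $n+1$, so $\tilde A=A(\psi)+A_0(b)$ for a unique $\omega$. The coefficients of $\tilde A$ are bounded and each $b_i$ is an average of them. Hence the increments of $\psi$ are bounded. The construction commutes with translations and quarter turns. ∎

We call $\psi$ the *stream function* of $P$.

### 2.3. Assumptions on the random matrix

**Assumption 2.3.** The matrix $P$ is a random local matrix on $\mathbb Z_N^2$, and the following hold with a constant $\Lambda$ independent of $N$.

- **(A1)** The law of $\omega$ is invariant under translations and quarter turns.
- **(A2)** $\operatorname{Var}F(\omega)\le\Lambda\,\mathbb E|\nabla F(\omega)|^2$ for every smooth real function $F$.
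- **(A3)** $\mathbb E|\langle\varphi_k,\psi\rangle|^2\ge(\Lambda n|k|^2)^{-1}$ for $0<|k|\le1/\Lambda$.

By (A1), $\mathbb E\,\omega=0$. The Poincaré inequality (A2) implies exponential concentration [11, Section 3.1], which we use in the form

$$
\big(\mathbb E|F-\mathbb EF|^q\big)^{1/q}\le Cq\operatorname{Lip}(F),\qquad q\ge2. \tag{2.4}
$$

The quantities $Nb$ and $\|\psi\|$ are $C$-Lipschitz in $\omega$. By Cauchy–Schwarz in Fourier space, each $\psi(x)$ is $C\sqrt{\log N}$-Lipschitz. Taking $q=\log n$ in (2.4) gives $\mathbb E\max|\psi|\le C(\log N)^{3/2}$. Therefore, with probability at least $1-C(\log N)^{-1/2}$,

$$
N|b|\le(\log N)^{1/4},\qquad \|\psi\|\le C\sqrt{\log N},\qquad \max|\psi|\le(\log N)^2. \tag{2.5}
$$

## 3. Performance analysis of random consensus matrices in dimension two

This section proves the following estimate.

**Theorem 3.1.** *Under Assumption 2.3, with probability at least $1-C(\log n)^{-1/10}$,*

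$$
c\sqrt{\log n}\le\frac{1}{2n}\operatorname{tr}G(P)\le J(P)\le C\sqrt{\log n}.
$$

*The constants depend only on $r$, $p$ and $\Lambda$.*

### 3.1. Bounds for $J(P)$ using test vectors

The two lemmas of this subsection hold for every local $P$ in every dimension. By (2.1), the integral $X=\int_0^\infty e^{-tL}Qe^{-tL^{\mathsf T}}dt$ converges. It satisfies $X=QXQ$ and

$$
LX+XL^{\mathsf T}=Q. \tag{3.1}
$$

**Lemma 3.2.** *We have $p\,nJ(P)\le\operatorname{tr}X\le nJ(P)$ and $\operatorname{tr}X\ge2p\|\mathcal L^{1/2}X\|_{\mathrm F}^2$.*

*Proof.* The matrix $(P-pI)/(1-p)$ is doubly stochastic and hence a contraction. This gives $\|L^{\mathsf T}g\|^2\le2(1-p)\operatorname{Re}\langle g,L^{\mathsf T}g\rangle$. For $f$ of mean zero and $g_t=e^{-tL^{\mathsf T}}f$, it follows that

$$
\langle f,LXL^{\mathsf T}f\rangle=\int_0^\infty\|L^{\mathsf T}g_t\|^2dt\le(1-p)\|f\|^2 .
$$

Thus $X-PXP^{\mathsf T}=Q-LXL^{\mathsf T}$ lies between $pQ$ and $Q$ in the semidefinite order. Multiplying by $P^t$ and $(P^t)^{\mathsf T}$ and summing over $t$ proves the first claim.

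For the second, (3.1) gives $\operatorname{tr}X=\operatorname{tr}(XQ)=2\operatorname{tr}(XLX)$, and we apply (2.1). ∎

Let $\Theta$ be the least constant such that $|\langle g,Lf\rangle|\le\Theta\|\nabla g\|\,\|\nabla f\|$ for all $f,g$.

**Lemma 3.3.** *For nonconstant vectors $u_k$ indexed by any set of nonzero frequencies,*

$$
2nJ(P)\ge\operatorname{tr}G(P)\ge p\sum_k\frac{|\langle u_k,\varphi_k\rangle|^2}{\|L^{\mathsf T}u_k\|_{-1}^2}. \tag{3.2}
$$

*For any vectors $h_k$ indexed by all nonzero frequencies,*

$$
nJ(P)\le C\sum_{k\ne0}\Big(\|\varphi_k-L^{\mathsf T}h_k\|_{-1}^2+\Theta^2|k|^2\|h_k\|^2+\|h_k\|\Big). \tag{3.3}
$$

*Proof.* Both $|\operatorname{tr}(P^{2t}Q)|$ and $|\operatorname{tr}(P^{2t+1}Q)|$ are at most $\|P^tQ\|_{\mathrm F}^2$. This gives the first inequality of (3.2).

For $k\neq0$ let $f=G(P)\varphi_k$, so that $Lf=\varphi_k$. Then

$$
\operatorname{Re}\langle\varphi_k,G(P)\varphi_k\rangle\ge p\|\nabla f\|^2,\qquad |\langle u_k,\varphi_k\rangle|\le\|L^{\mathsf T}u_k\|_{-1}\|\nabla f\| .
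$$

Summing over $k$ gives the second inequality.

To prove (3.3), define $H$ by $H\varphi_k=h_k$ and $H\mathbf 1=0$. Pairing (3.1) with $H$ in the Frobenius inner product yields

$$
\operatorname{tr}X=\langle Q-L^{\mathsf T}H,X\rangle_{\mathrm F}-\langle HL,X\rangle_{\mathrm F}+\langle H,Q\rangle_{\mathrm F}.
$$

Evaluated in the Fourier basis, the first term has modulus at most $\big(\sum\|\varphi_k-L^{\mathsf T}h_k\|_{-1}^2\big)^{1/2}\|\mathcal L^{1/2}X\|_{\mathrm F}$. The third has modulus at most $\sum\|h_k\|$.

For the second term, write $L=\mathcal L^{1/2}\tilde L\mathcal L^{1/2}$, where $\tilde L$ has operator norm $\Theta$. The term is then bounded by $\Theta\|H\mathcal L^{1/2}\|_{\mathrm F}\|X\mathcal L^{1/2}\|_{\mathrm F}$, and $\|H\mathcal L^{1/2}\|_{\mathrm F}^2\le\sum|k|^2\|h_k\|^2$. Since $X$ is symmetric, Lemma 3.2 and Young's inequality give (3.3). ∎

The choice $h_k=0$ recovers the order of the resistance upper bound of [16]. Theorem 3.1 will follow from a better choice. Put $\kappa_*=e^{-\sqrt{\log N}}$.

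**Proposition 3.4.** *Under Assumption 2.3, with probability at least $1-C(\log N)^{-1/10}$, (2.5) and both of the following statements hold.*

*(a) For each frequency with $0<|k|\le\kappa_*$, there is $h_k$ such that*

$$
\|\varphi_k-L^{\mathsf T}h_k\|_{-1}^2\le\frac{C}{|k|^2\sqrt{\log(1/|k|)}},\qquad \|h_k\|\le C|k|^{-3/2}.
$$

*(b) For each frequency with $0<|k|\le N^{-1/2}$, there is $u_k$ such that*

$$
\|L^{\mathsf T}u_k\|_{-1}^2\le C|k|^2\sqrt{\log N},\qquad |\langle u_k,\varphi_k\rangle|\ge\tfrac12 .
$$

The next three subsections construct these vectors.

### 3.2. Decomposition of the stream function into bands

We work on the continuous torus $\mathbb T=(\mathbb R/N\mathbb Z)^2$, where the product rule is exact. For a function $F$ on $\mathbb T$, let $[F]$ be its average, let $\|F\|=[|F|^2]^{1/2}$, and let $\hat F(k)=[Fe^{-\mathrm ik\cdot z}]$. For random $F$ put

$$
\|F\|_q=\big(\mathbb E[|F|^q]\big)^{1/q},\qquad q\ge2 .
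$$

Thus $\|F\|$ is random, whereas $\|F\|_2$ is deterministic.

Extend $\psi$ to $\mathbb T$ as a constant on each unit square. Fix a smooth radial function with values in $[0,1]$ that equals $1$ for $|k|\le\frac14$ and $0$ for $|k|\ge\frac12$. Define $\Psi$ by multiplying the Fourier coefficients of $\psi$ by this function.

Then $\Psi$ is the convolution of $\psi$ with a fixed Schwartz kernel of integral one. Since the increments of $\psi$ are bounded, $|\Psi-\psi|\le C$. Moreover, $|\hat\Psi(k)|\le|\langle\varphi_k,\psi\rangle|$, and the reverse inequality holds up to a factor $2$ when $|k|\le\frac14$. In particular,

$$
\|\Psi\|\le\|\psi\|,\qquad \|\nabla\Psi\|\le Cn^{-1/2}|\omega|. \tag{3.4}
$$

A *filtered field* is a real function $\zeta$ with $\hat\zeta(k)=m(k)\hat\Psi(k)$, where $m$ is deterministic and $|m|\le1$. Its partial derivatives are again filtered fields. By (3.4), $\zeta(z)$ is a linear function of $\omega$ of norm at most $C\big(\frac1n\sum|m(k)|^2|k|^{-2}\big)^{1/2}$. If $m$ vanishes outside $\alpha<|k|\le\beta$, then (2.4) gives

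$$
\|\zeta\|_q\le Cq\sqrt{1+\log(\beta/\alpha)},\qquad \|\nabla\zeta\|_q\le Cq\beta. \tag{3.5}
$$

For $j\ge1$ set

$$
\kappa_j=2^{-j^{24}},\qquad \ell_j=2^{-j^2}/\kappa_{j+1}.
$$

Let $\Psi_j$ be the part of $\Psi$ with frequencies $\kappa_{j+1}<|k|\le\kappa_j$, and put $\Psi_{<j}=\sum_{i<j}\Psi_i$. Let $\Psi_j^\circ$ be the part with frequencies $1/\ell_j<|k|\le\kappa_j$. A gap of $j^2$ octaves separates $\Psi_j^\circ$ from $\Psi_{j+1}$. The gap is wide enough to decouple the two fields, and narrow enough that the omitted frequencies cause a summable error.

Call $j$ *admissible* if $\kappa_j\ge N^{-1/2}$. Define the deterministic conductances $D_j\ge1$ by

$$
D_j^2=1+\sum_{i<j}\|\Psi_i^\circ\|_2^2 .
$$

The number of octaves in $\Psi_i^\circ$ has order $i^{23}$. Hence (3.5) and (A3) give

$$
D_j\asymp j^{12}\qquad\text{for admissible }j. \tag{3.6}
$$

With $\Delta$ the Laplacian of $\mathbb T$, define a scalar, a vector and a symmetric matrix by

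$$
\xi_j=\Psi_j^\circ/D_j,\qquad \theta_j=\nabla\Delta^{-1}\xi_j,\qquad \Gamma_j=\nabla\theta_j .
$$

The entries of $\xi_j$, $\theta_j/\ell_j$ and $\Gamma_j$ are filtered fields. For admissible $j$, (3.5) and (3.6) give $D_{j+1}\le CD_j$ and

$$
\|\xi_j\|_q+\|\Gamma_j\|_q\le Cq\,j^{-1/2},\qquad \|\Psi_j/D_j-\xi_j\|_q\le Cq\,j^{-11}. \tag{3.7}
$$

### 3.3. Correctors

For a pair of functions $(u,w)$, write $\nabla(u,w)=(\nabla u,\nabla w)\in\mathbb C^4$. In Section 3.4 the norms in Proposition 3.4 will be controlled by energies of the form $[\,|\nabla u|^2+|\nabla w-\Psi\nabla u|^2\,]$. We now construct pairs of small energy. With $I$ the $2\times2$ identity, put

$$
S(t)=\begin{pmatrix}I&0\\-tI&I\end{pmatrix},\qquad S_0(t)=\begin{pmatrix}1&0\\-t&1\end{pmatrix},\qquad K_j=\begin{pmatrix}D_j^{-1/2}I&0\\0&D_j^{1/2}I\end{pmatrix}.
$$

The energy above equals $\|S(\Psi)\nabla(u,w)\|^2$. Note that $S(t)S(t')=S(t+t')$ and $S(t)K_j=K_jS(t/D_j)$. Define

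$$
B_j=\begin{pmatrix}I&\Gamma_j\\\Gamma_j&I\end{pmatrix}K_j^{-1}K_{j+1},\qquad M_j=S(\Psi_j/D_j)B_j,\qquad M_j^\circ=S(\xi_j)B_j .
$$

The definition of $D_j$ makes $M_j^\circ$ an isometry on average, up to third order.

**Lemma 3.5.** *For admissible $j$ and $y\in\mathbb R^4$, we have $\|M_j^\circ y\|_2\le(1+Cj^{-3/2})|y|$.*

*Proof.* Omit the index from $\xi_j$ and $\Gamma_j$, and put $v=\|\xi\|_2^2\le C/j$. Then $D_{j+1}^2=(1+v)D_j^2$. Write $y=(y',y'')$, $\alpha=(1+v)^{-1/4}y'$ and $\beta=(1+v)^{1/4}y''$. We have

$$
|M_j^\circ y|^2=|\alpha+\Gamma\beta|^2+|\beta+(\Gamma-\xi I)\alpha-\xi\Gamma\beta|^2 .
$$

The terms of degree one in $(\xi,\Gamma)$ have zero average. By (3.7), those of degree three and four contribute at most $Cj^{-3/2}|y|^2$. Parseval's identity and invariance under quarter turns give

$$
\mathbb E[\Gamma^2]=\mathbb E[\xi\Gamma]=\sum_k\mathbb E|\hat\xi(k)|^2\,\frac{kk^{\mathsf T}}{|k|^2}=\frac v2I .
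$$

The remaining terms therefore sum to $(1+\frac v2)|\alpha|^2+(1-\frac v2)|\beta|^2$, which is at most $(1+Cv^2)|y|^2$. ∎

For a $2\times4$ matrix function $\chi$, let $\nabla\chi$ be the $4\times4$ matrix with $(\nabla\chi)y=\nabla(\chi y)$ for constant $y$. Define the *correctors* by $\chi_1=0$ and

$$
\chi_{j+1}=\eta_j+S_0(-\Psi_j)\chi_jM_j,\qquad \eta_j=\begin{pmatrix}0&D_j^{-1/2}\theta_j^{\mathsf T}\\D_j^{1/2}\theta_j^{\mathsf T}&0\end{pmatrix}K_j^{-1}K_{j+1}. \tag{3.8}
$$

The matrix $\eta_j$ is chosen so that $K_{j+1}+\nabla\eta_j=K_jB_j=S(-\Psi_j)K_jM_j$. Put

$$
F_j=S(\Psi_{<j})(K_j+\nabla\chi_j),\qquad Z_j=\kappa_j(1+|\Psi_{<j}|)\,|\chi_j| .
$$

For a smooth scalar $\sigma$ and a pair $g=(g_1,g_2)$, the product rule reads

$$
\nabla(S_0(-\sigma)g)=S(-\sigma)\nabla g+(0,g_1\nabla\sigma).
$$

Applying it to $g=\chi_jY$, with $Y:\mathbb T\to\mathbb C^4$ smooth, gives

$$
\begin{gathered}
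S(\Psi_{<j}+\sigma)\Big\{S(-\sigma)K_jY+\nabla\big(S_0(-\sigma)\chi_jY\big)\Big\}=F_jY+R,\\
|R|\le CZ_j\,\kappa_j^{-1}\big(|\nabla Y|+|\nabla\sigma|\,|Y|\big).
\end{gathered} \tag{3.9}
$$

In particular, taking $\sigma=\Psi_j$ and $Y=M_jy$ shows that

$$
F_{j+1}=F_jM_j+R_j,\qquad |R_j|\le CZ_j\,\kappa_j^{-1}\big(|\nabla M_j|+|\nabla\Psi_j|\,|M_j|\big). \tag{3.10}
$$

Let $F_1^\circ=F_1$, which is the identity, and let $F_{j+1}^\circ=F_jM_j^\circ$. Put $\mathbf A_j=\mathbb E[(F_j^\circ)^{\mathsf T}F_j^\circ]$. The next lemma takes the place of independence between scales.

**Lemma 3.6.** *For admissible $j$, we have $\|F_j\|_4\le(2j)^{Cj}$ and $\|Z_j\|_4\le Cj^{-10}$. If $Y:\mathbb T\to\mathbb R^4$ is any random function with frequencies in $|k|\le2\kappa_j$, then*

$$
\mathbb E\,\Big|\,\|F_j^\circ Y\|^2-[Y^{\mathsf T}\mathbf A_jY]\,\Big|\le Cj^{-10}\|Y\|_4^2. \tag{3.11}
$$

*Proof.* The case $j=1$ is trivial, so let $j\ge2$. Say that a polynomial has *size $j$* if its degree is at most $Cj$ and the absolute values of its coefficients sum to at most $C^j$.

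Step $i$ of (3.8) raises the degree by at most three. It multiplies the sum of coefficients by at most $C$ and adds terms with coefficients at most $Ci^6\ell_i$. Since $\ell_i$ increases, the entries of $\chi_j/\ell_{j-1}$ are polynomials of size $j$ in filtered fields with frequencies $|k|>\kappa_j$.

The same is true of $F_j$. Indeed, each term of $\chi_j$ has exactly one factor from some $\theta_i$, and its other factors come from bands $i'>i$. A derivative of $\theta_i$ is an entry of $\Gamma_i$. A derivative of a factor from band $i'$ is $\kappa_{i'}$ times a filtered field, and $\kappa_{i'}\ell_i\le1$.

By (3.5), each of these filtered fields has $\|\zeta\|_q\le Cqj^{12}$. Hölder's inequality then bounds the $\|\cdot\|_4$ norm of a polynomial of size $j$ by $(2j)^{Cj}$. The first two claims follow, because

$$
(2j)^{Cj}\kappa_j\ell_{j-1}=(2j)^{Cj}2^{-(j-1)^2}\le Cj^{-10}. \tag{3.12}
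$$

Now let $\Phi$ be an entry of $(F_j^\circ)^{\mathsf T}F_j^\circ$. It is a polynomial of size $j$ in filtered fields with frequencies $|k|>1/\ell_{j-1}$. By (3.4), a unit change of $\omega$ changes any such field by at most $C\ell_{j-1}n^{-1/2}$ in the norm $\|\cdot\|$. For a monomial $\zeta_1\cdots\zeta_m$, every Fourier coefficient therefore has directional derivatives in $\omega$ bounded by

$$
C\ell_{j-1}n^{-1/2}\sum_{a}\Big\|\prod_{a'\ne a}\zeta_{a'}\Big\| .
$$

Applying (A2) to real and imaginary parts gives

$$
\mathbb E|\hat\Phi(k)-\mathbb E\hat\Phi(k)|^2\le(2j)^{Cj}\ell_{j-1}^2/n .
$$

By (A1), $\mathbb E\Phi$ is $\mathbb Z^2$-periodic, so $\mathbb E\hat\Phi(k)=0$ for $0<|k|<2\pi$. An entry $g$ of $YY^{\mathsf T}$ has frequencies in $|k|\le4\kappa_j\le2$. Hence

$$
[\Phi g]-\big(\mathbb E[\Phi]\big)[g]=\sum_{|k|\le4\kappa_j}\big(\hat\Phi(k)-\mathbb E\hat\Phi(k)\big)\overline{\hat g(k)} .
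$$

The sum has at most $Cn\kappa_j^2$ terms. By Cauchy–Schwarz, its expected modulus is at most $(2j)^{Cj}\kappa_j\ell_{j-1}\|g\|_2$. Summing over the entries and using (3.12) proves (3.11). ∎

Call a random function $Y$ *moderate* if $\|Y\|_q\le Cq^2$ for all $q\ge2$, with $C$ independent of $j$ and $N$.

**Lemma 3.7.** *Let $j$ be admissible, and let $Y:\mathbb T\to\mathbb R^4$ be moderate with frequencies in $|k|\le2\kappa_j$. Then, with probability at least $1-Cj^{-6}$,*

$$
\|F_jY\|\le C\|Y\|+1 .
$$

*Proof.* We first show that for $j\ge2$ and every moderate scalar $V$,

$$
\big\|\,|F_j-F_j^\circ|\,V\big\|_2\le Cj^{-3}\big(1+\|F_{j-1}\|_2\big). \tag{3.13}
$$

By (3.10),

$$
F_j-F_j^\circ=F_{j-1}(M_{j-1}-M_{j-1}^\circ)+R_{j-1}.
$$

Hölder's inequality, (3.5), (3.7) and Lemma 3.6 give $\|R_{j-1}V\|_2\le Cj^{-10}$.

For the other term, take $q=4j^2$ and define $s$ by $1/s+1/q=1/2$. Since $|M_i-M_i^\circ|\le C|\Psi_i/D_i-\xi_i|(1+|\Gamma_i|)$, (3.7) gives

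$$
\big\|\,|M_{j-1}-M_{j-1}^\circ|\,V\big\|_q\le Cq^4j^{-11}\le Cj^{-3}.
$$

Interpolation and Lemma 3.6 give

$$
\|F_{j-1}\|_s\le\|F_{j-1}\|_2^{1-1/j^2}\|F_{j-1}\|_4^{1/j^2}\le C\big(1+\|F_{j-1}\|_2\big).
$$

One more use of Hölder's inequality proves (3.13).

Let $a_j^2$ be the largest operator norm among $\mathbf A_1,\dots,\mathbf A_j$, so that $a_j\ge1$. With $V=1$, (3.13) gives

$$
\|F_j\|_2\le2a_j+Cj^{-3}(1+\|F_{j-1}\|_2).
$$

Since $a_j$ is nondecreasing and $j^{-3}\to0$, iteration yields $\|F_j\|_2\le Ca_j$. The right side of (3.13) is thus at most $Cj^{-3}a_j$.

For a unit vector $y$, the function $M_j^\circ y$ is moderate and has frequencies in $|k|\le2\kappa_j$. Combining (3.11), (3.13) and Lemma 3.5, we obtain

$$
\|F_{j+1}^\circ y\|_2=\|F_jM_j^\circ y\|_2\le\big(a_j^2\|M_j^\circ y\|_2^2+Cj^{-10}\big)^{1/2}+Cj^{-3}a_j\le(1+Cj^{-3/2})a_j .
$$

Hence $a_{j+1}\le(1+Cj^{-3/2})a_j$. The product of these factors converges, so $a_j\le C$ for all admissible $j$.

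Finally, (3.11) and (3.13) applied to the given $Y$ show that $\|F_jY\|\le a_j\|Y\|+\varepsilon$, where $\mathbb E\varepsilon^2\le Cj^{-6}$. Markov's inequality completes the proof. ∎

### 3.4. Construction of the test vectors

*Proof of Proposition 3.4.*

**Step 1: returning to the lattice.** For smooth $u$ on $\mathbb T$, let $u^\flat(x)$ be its average over $x+[-\frac12,\frac12]^2$. By the fundamental theorem of calculus, there are fixed bounded probability densities $\nu_1,\nu_2$ on $[-\frac12,\frac32]^2$ such that

$$
\partial u^\flat=(\nabla u)^\sharp,\qquad\text{where}\quad W_i^\sharp(x)=\int W_i(x+z)\nu_i(z)\,dz .
$$

Jensen's inequality gives $\|u^\flat\|\le\|u\|$, $\|\nabla u^\flat\|\le\|\nabla u\|$ and $\|W^\sharp\|\le C\|W\|$. Since $|\psi(x)-\Psi(x+z)|\le C$ on the support of $\nu_i$, it also gives $\|\psi W^\sharp-(\Psi W)^\sharp\|\le C\|W\|$.

For a lattice vector field $V$, define $\operatorname{rot}V$ by $\langle g,\operatorname{rot}V\rangle=\frac1n\sum_x\partial\bar g(x)\times V(x)$. Then $\|\operatorname{rot}V\|_{-1}\le\|V\|$. By (2.2), $A(\psi)f=\operatorname{rot}(\psi\,\partial f)$ and $\operatorname{rot}\partial f=0$. For smooth $u,w,W$, (2.3) therefore yields

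$$
L^{\mathsf T}u^\flat+\operatorname{rot}W^\sharp=L_0^{\mathsf T}u^\flat-A_0(b)u^\flat+\operatorname{rot}\big((W+\nabla w)^\sharp-\psi(\nabla u)^\sharp\big).
$$

Consequently,

$$
\|L^{\mathsf T}u^\flat+\operatorname{rot}W^\sharp\|_{-1}\le C\big\|S(\Psi)(\nabla u,\,W+\nabla w)\big\|+|b|\,\|u\|. \tag{3.14}
$$

**Step 2: the good event.** To each frequency with $0<|k|\le\kappa_*$, assign the level $j$ for which $\kappa_{j+1}^2<|k|\le\kappa_j^2$. This level is admissible, because $|k|\ge2\pi/N$. It satisfies

$$
D_j\asymp\sqrt{\log(1/|k|)},\qquad j\ge c(\log N)^{1/48}.
$$

Put $\sigma_j=\Psi-\Psi_{<j}$ and $Z_j'=Z_j(1+|\nabla\sigma_j|/\kappa_j)$. We require (2.5), and for each assigned level we require

$$
\|F_j\|\le C,\qquad \|Z_j'\|\le1. \tag{3.15}
$$

By Lemma 3.7 with constant $Y$, Lemma 3.6 and (3.5), this fails with probability at most $Cj^{-6}$.

If $j$ is assigned to some $|k|\le N^{-1/2}$, then $D_j\asymp\sqrt{\log N}$. The functions $Y^{(i)}=(e_i,-\sigma_je_i/D_j)$, $i=1,2$, are then moderate by (3.5), and $\|Y^{(i)}\|\le C$ under (2.5). For these levels we also require

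$$
\|F_jY^{(i)}\|\le C,\qquad D_j^{1/2}\big\|Z_j'(1+|\sigma_j|/D_j)\big\|\le\tfrac14. \tag{3.16}
$$

The same lemmas show that this adds at most $Cj^{-6}$ to the probability of failure. Summing over the levels, all requirements hold with probability at least $1-C(\log N)^{-1/10}$. We work on this event from now on.

**Step 3: proof of (a).** We have $\partial\varphi_k=\gamma(k)\varphi_k$ for a vector $\gamma(k)$ with $|\gamma(k)|\ge c|k|$. Also $|\int e^{\mathrm ik\cdot z}\nu_i(z)\,dz|\ge\frac12$. Hence there is $v\in\mathbb C^2$ with $|v|\le C/|k|$ such that $W=ve^{\mathrm ik\cdot z}$ satisfies $\operatorname{rot}W^\sharp=-\varphi_k$. Set

$$
Y=(0,D_j^{-1/2}W),\qquad (u,w)=S_0(-\sigma_j)\chi_jY,\qquad h_k=u^\flat .
$$

Since $S(-\sigma_j)K_jY=(0,W)$, (3.9) reads $S(\Psi)(\nabla u,W+\nabla w)=F_jY+R$.

The modulus $|Y|$ is a constant, at most $CD_j^{-1/2}/|k|$, and $|\nabla Y|\le\kappa_j|Y|$. By (3.15),

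$$
\|F_jY+R\|\le C|Y|,\qquad \|u\|\le|Y|/\kappa_j .
$$

By (2.5), $|b|\le\kappa_j$. Thus (3.14) gives $\|\varphi_k-L^{\mathsf T}h_k\|_{-1}^2\le C/(D_j|k|^2)$. Since $\kappa_j\ge|k|^{1/2}$, we also have $\|h_k\|\le C|k|^{-3/2}$.

**Step 4: proof of (b).** Let $U=e^{\mathrm ik\cdot z}$, and set

$$
Y=\mathrm iUD_j^{1/2}\big(k_1Y^{(1)}+k_2Y^{(2)}\big),\qquad (u,w)=(U,0)+S_0(-\sigma_j)\chi_jY,\qquad u_k=u^\flat .
$$

Now $S(-\sigma_j)K_jY=(\nabla U,0)$, so (3.9) reads $S(\Psi)\nabla(u,w)=F_jY+R$. We have

$$
|Y|\le D_j^{1/2}|k|\big(1+|\sigma_j|/D_j\big),\qquad |\nabla Y|\le|k|\,|Y|+D_j^{1/2}|k|\,|\nabla\sigma_j| .
$$

Because $|k|\le\kappa_j$, (3.16) gives $\|F_jY+R\|\le CD_j^{1/2}|k|$ and $\|u-U\|\le\frac14$. By (2.5), $|b|\le|k|(\log N)^{1/4}$.

The first claim of (b) now follows from (3.14) with $W=0$. The second follows from $\langle U^\flat,\varphi_k\rangle\ge\frac34$ and $\|u^\flat-U^\flat\|\le\frac14$. ∎

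*Proof of Theorem 3.1.* We work on the event of Proposition 3.4. Inserting the vectors $u_k$ into (3.2) gives

$$
2J(P)\ge\frac1n\operatorname{tr}G(P)\ge\frac{c}{n\sqrt{\log N}}\sum_{0<|k|\le N^{-1/2}}|k|^{-2}\ge c\sqrt{\log N}.
$$

For the upper bound, (2.2), (2.3) and (2.5) give

$$
\Theta\le C(1+\max|\psi|+N|b|)\le C(\log N)^2.
$$

In (3.3), use the vectors $h_k$ of Proposition 3.4 for $|k|\le\kappa_*$, and take $h_k=0$ otherwise. Then

$$
J(P)\le\frac Cn\sum_{|k|>\kappa_*}\frac1{|k|^2}+\frac Cn\sum_{0<|k|\le\kappa_*}\left(\frac1{|k|^2\sqrt{\log(1/|k|)}}+\frac{(\log N)^4}{|k|}+\frac1{|k|^{3/2}}\right).
$$

Summing by octaves, the right side is at most

$$
C\sqrt{\log N}+C\sum_{m\le C\log N}m^{-1/2}+C(\log N)^4\kappa_*+C\le C\sqrt{\log N}.
$$

Since $\log n=2\log N$, the theorem follows. ∎

## 4. Application to uniformly distributed weights

Fix $d\ge1$, $r\ge1$ and $0<p_{\min}<p_{\max}<1/|\mathcal N|$. Let $\mathcal B_N$ be the polytope of doubly stochastic matrices on $\mathbb Z_N^d$ such that $P_{x,x+s}\in[p_{\min},p_{\max}]$ for $s\in\mathcal N$ and all other off-diagonal entries vanish. Its members are local, with $p=\min\{p_{\min},1-|\mathcal N|p_{\max}\}$.

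The uniform distribution on $\mathcal B_N$ is normalized Lebesgue measure in its affine hull. Equivalently, the link weights are independent and uniform, conditioned on $(P-P^{\mathsf T})\mathbf 1=0$. In dimension two, $r=1$ gives the square grid, and $r=\sqrt2$ gives the neighbor set $\{-1,0,1\}^2$ used in [16, Section 4.2].

**Theorem 4.1.** *The following statements hold with constants depending only on $d,r,p_{\min},p_{\max}$.*

*(a) If $d=1$, every $P\in\mathcal B_N$ has $J(P)\asymp n$. If $d\ge3$, every $P\in\mathcal B_N$ has $J(P)\asymp1$.*

*(b) If $d=2$ and $P$ is uniformly distributed on $\mathcal B_N$, then with probability at least $1-C(\log n)^{-1/10}$,*

$$
J(P)\asymp\frac1n\operatorname{tr}G(P)\asymp\sqrt{\log n}.
$$

The main task is to verify (A3). A fixed perturbation of the weights generally leaves the polytope, so the usual Cramér–Rao argument is unavailable. The next lemma lets the perturbation depend on the sample.

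### 4.1. Two estimates for uniform measures on polytopes

**Lemma 4.2.** *Let $y$ be uniform on a bounded polytope $\{t_i\ge0\text{ for all }i\}$ with nonempty interior, where the $t_i$ are affine with nonzero gradients $\alpha_i$. Then, for every vector $v$,*

$$
\operatorname{Var}(v\cdot y)\ge\frac14\,\mathbb E\,\max_{h\ne0}\frac{(v\cdot h)^2}{\sum_i(\alpha_i\cdot h)^2/t_i(y)^2}.
$$

*Proof.* In the interior, let $B$ be the matrix with rows $\alpha_i^{\mathsf T}/t_i$. Put

$$
\mathcal H=B^{\mathsf T}B,\qquad V=\mathcal H^{-1}v,\qquad \beta=BV,\qquad \Pi=B\mathcal H^{-1}B^{\mathsf T}.
$$

The matrix $\Pi$ is an orthogonal projection. The maximum in the statement equals $v\cdot V=|\beta|^2$, which is bounded on the polytope. The Jacobian of $V$ is $V'=2\mathcal H^{-1}B^{\mathsf T}\operatorname{diag}(\beta)B$. Hence $\operatorname{div}V=2\operatorname{tr}(\Pi\operatorname{diag}\beta)$ is bounded, and

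$$
\operatorname{tr}(V'^2)=4\|\Pi\operatorname{diag}(\beta)\Pi\|_{\mathrm F}^2\le4|\beta|^2 .
$$

Moreover, $|\alpha_i\cdot V|\le t_i|\beta|$ and $|\alpha_i\cdot V'V|\le2t_i|\beta|^2$. Apply the divergence theorem on $\{t_i\ge\epsilon\text{ for all }i\}$ to the vector fields

$$
(v\cdot y-\mathbb E\,v\cdot y)V\qquad\text{and}\qquad V\operatorname{div}V-V'V .
$$

The boundary terms vanish as $\epsilon\to0$, and we obtain

$$
\mathbb E|\beta|^2=-\mathbb E\big((v\cdot y-\mathbb E\,v\cdot y)\operatorname{div}V\big),\qquad \mathbb E(\operatorname{div}V)^2=\mathbb E\operatorname{tr}(V'^2)\le4\,\mathbb E|\beta|^2 .
$$

Cauchy–Schwarz gives the claim. ∎

Rescale the link weights affinely to variables $y_e\in[-1,1]$. Then $\mathcal B_N$ becomes the intersection of a cube with a linear subspace. Call the links $(x,x+e_i)$ *forward*, and call a forward link $e$ *tight* if $|y_e|>63/64$.

**Lemma 4.3.** *Any $m$ distinct forward links are all tight with probability at most $8^{-m}$.*

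*Proof.* We use two classical facts. Marginals of log-concave densities are log-concave [3]. An even log-concave density $g$ on $\mathbb R$ with variance $s^2$ satisfies $g(0)^2s^2\le\frac12$ [9].

Adding the same amount to a link $e$ and to its reverse $\bar e$ preserves the linear constraints. The $m$ coordinates therefore have a joint density. It is even and log-concave, so it is largest at the origin. Its value there is $\prod_ig_i(0)$, where $g_i$ is the density of the $i$th coordinate under the uniform measure on the section where the previous coordinates vanish.

Fix such a section, and let $e$ be the $i$th link. The law of $a=y_e-y_{\bar e}$ is even and log-concave on $[-2,2]$, so $|a|\le1$ with probability at least $\frac12$. Given $a$ and all coordinates other than $y_e,y_{\bar e}$, the variable $y_e$ is uniform on an interval of length $2-|a|$. Thus $\operatorname{Var}y_e\ge\frac1{24}$, and $g_i(0)\le4$.

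The joint density is at most $4^m$, and the set of tight values has volume $32^{-m}$. ∎

### 4.2. Verification of the assumptions

*Proof of Theorem 4.1.* **(a)** Taking $h_k=0$ in (3.3) gives $J(P)\le\frac Cn\sum_{k\neq0}|k|^{-2}$, which proves both upper bounds. The term $t=0$ gives $J(P)\ge1-1/n$, the lower bound for $d\ge3$.

For $d=1$, take $k=2\pi/N$. The vector $A_0(b)\varphi_k$ is an imaginary multiple of $\varphi_k$, and $\langle\varphi_k,X\varphi_k\rangle$ is real. Hence (3.1) and Lemma 2.2 give

$$
1=2\operatorname{Re}\langle\varphi_k,L_0X\varphi_k\rangle\le C|k|\,\|\nabla X\varphi_k\| .
$$

By Lemma 3.2, $nJ(P)\ge2p\|\nabla X\varphi_k\|^2\ge cn^2$.

**(b)** By Theorem 3.1, it suffices to check Assumption 2.3. Condition (A1) follows from the symmetries of $\mathcal B_N$ and Lemma 2.2.

For (A2), put $\delta=p_{\max}-p_{\min}$. Consider the differences $a_{xy}=P_{xy}-P_{yx}$, one for each unordered linked pair. On the subspace $(P-P^{\mathsf T})\mathbf 1=0$, their density is proportional to $\prod(\delta-|a_{xy}|)_+$. The function

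$$
-\log(\delta-|a|)-\frac{a^2}{2\delta^2}
$$

is convex on $(-\delta,\delta)$. By the Brascamp–Lieb inequality [3], a density $e^{-U}$ on a convex set with $U(a)-|a|^2/(2\delta^2)$ convex has Poincaré constant at most $\delta^2$. Since $\omega$ is a linear function of $(a_{xy})$ of norm at most $C$, (A2) follows.

For (A3), let $g(x)=\cos(k\cdot x)$, with $k$ small and nonzero. Join two adjacent unit squares when the forward link on their common side is tight. Let $\rho_x$ be the largest lattice distance from the square $x$ to a square in its cluster. There are at most $4^m$ self-avoiding paths of length $m$ from $x$, so Lemma 4.3 gives $\mathbb P(\rho_x\ge m)\le2^{-m}$.

Choose one square in each cluster, and let $\tilde g$ be constant on the cluster, equal to the value of $g$ at that square. Then $|\tilde g(x)-g(x)|\le|k|\rho_x$. With probability at least $\frac12$, therefore, $\|\tilde g-g\|\le C|k|$. On this event, for $|k|\le c$,

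$$
\|\nabla\tilde g\|\le C|k|,\qquad \langle g,\tilde g\rangle\ge\tfrac14 .
$$

Let $h$ be the perturbation of the forward weights that changes the antisymmetric part of $L$ by $A(\tilde g)$, with the diagonal adjusted to preserve row sums. It preserves the linear constraints and changes $\psi$ by $\tilde g$ minus its mean. It vanishes on every tight link, because $\tilde g$ is constant on clusters.

Apply Lemma 4.2 to the linear statistic $\langle g,\psi\rangle$. For this $h$, the numerator is $\langle g,\tilde g\rangle^2$ and the denominator is at most $Cn\|\nabla\tilde g\|^2$. We conclude that

$$
\mathbb E|\langle\varphi_k,\psi\rangle|^2\ge\operatorname{Var}\langle g,\psi\rangle\ge\frac c{n|k|^2},
$$

which is (A3). ∎

### 4.3. Comparison with effective resistance

For a resistor network on $n$ nodes, let $\bar{\mathcal R}=\frac1{2n^2}\sum_{x,y}\mathcal R_{xy}$ be the average effective resistance. For doubly stochastic $P$, the bounds of [16, Theorems 3.3 and 3.6] use two networks. One has conductance matrix $P^{\mathsf T}P$. The other is the underlying undirected graph $\mathcal G(P)$ with unit conductances.

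**Corollary 4.4.** *Let $d=2$, and let $P$ be uniformly distributed on $\mathcal B_N$. With probability tending to one,*

$$
J(P)^2\asymp\bar{\mathcal R}(P^{\mathsf T}P)\asymp\bar{\mathcal R}(\mathcal G(P))\asymp J\Big(\frac{P+P^{\mathsf T}}2\Big).
$$

*Proof.* Both networks have bounded range, bounded conductances, and nearest-neighbor conductances bounded below. Their Laplacians are therefore comparable to $\mathcal L$. Since $n\bar{\mathcal R}$ is the trace of the pseudoinverse of the Laplacian, both average resistances have order $\frac1n\sum_{k\neq0}|k|^{-2}\asymp\log n$.

The matrix $\bar P=(P+P^{\mathsf T})/2$ lies in $\mathcal B_N$ and is symmetric, so

$$
J(\bar P)=\frac1n\operatorname{tr}(I-\bar P^2)^\dagger=\bar{\mathcal R}(\bar P^{\mathsf T}\bar P)\asymp\log n.
$$

Theorem 4.1(b) completes the proof. ∎

Without their commutation hypothesis, the lower bounds of [16] would thus fail by an unbounded factor on all but a vanishing fraction of $\mathcal B_N$.

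## 5. Conclusion

We determined the order of the LQ cost for uniformly distributed doubly stochastic weights, of fixed range and in a fixed interval, on tori of every dimension. Effective resistance gives the correct order except in dimension two, where the typical cost is its square root.

Three questions remain. The first is whether $J(P)/\sqrt{\log n}$ converges to a constant. The second is whether the same order holds on irregular two-dimensional geometric graphs, where the symmetries in (A1) are lost. The third is what happens when the invariant measure is only required to be within constant factors of uniform, as in the experiment of [16].
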